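\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gT}{\mathcal T}
\newcommand{\gE}{\mathcal E}
\newcommand{\gB}{\mathcal B}
\newcommand{\Es}{\mathsf E_s}
\newcommand{\sW}{\mathsf W}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rd}{\mathrm d}
\newcommand{\eps}{\epsilon}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\hth}{{\widehat{\bm\theta}}}
\newcommand{\btau}{\bm\tau}
\newcommand{\bH}{\bm H}
\newcommand{\bN}{\bm N}
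\newcommand{\bw}{\bm w}
\newcommand{\bDe}{\bm\Delta}
\newcommand{\dK}{\mathsf d_{m,n}}
\newcommand{\uF}{\underline F}

\title{Sharp Berry--Esseen Bounds and Estimation Rates for\\ Quantile Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the number of quantiles $m$ affects inference in quantile-based distributional policy evaluation. We consider the certainty-equivalence estimator of the quantile fixed point, built from $n$ samples per state--action pair, when the reward densities are Lipschitz and vanish monotonically at the ends of their support. For smooth functionals of this estimator, Cheng, Peng and Zhang proved a Berry--Esseen bound of order $\widetilde O(m^{13/4}n^{-1/4})$. Under fewer assumptions, we prove the bound $O(mn^{-1/2}\log n)$, and also the bound $O(n^{-3/10}\log^{4/5}n)$ uniformly in $m$. We show that the exponent $3/10$ is optimal. If the densities decay regularly, as Lipschitz Beta densities do, the bound becomes $O(n^{-1/2}\log n)$ uniformly in $m$, which is optimal up to the logarithm. We also sharpen the known $\sqrt{m/n}$ bound on the estimation error in the supremum $W_\infty$ metric. Whenever the densities vanish to finite order, the factor $\sqrt m$ can be replaced by $\exp(C\sqrt{\log m})$, and this is sharp up to the value of $C$.
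\end{abstract}

\tableofcontents

\section{Introduction}

A policy with a good expected return may still produce very poor outcomes with appreciable probability. Distributional reinforcement learning \cite{BDM17,BDR23} addresses this by learning the whole law of the return. That law has to be stored in finite form, and a common choice, due to Dabney et al.\ \cite{DRBM18}, is to keep $m$ quantiles at each state. The object being learned is then the fixed point $\bm\eta_m$ of a quantile-projected Bellman operator.

Cheng, Peng and Zhang \cite{CPZ26} developed the statistical theory of the plug-in estimator $\bm\eta_m^{(n)}$ of this fixed point under a generative model. They bounded its supremum $W_\infty$ error by $\widetilde O(\sqrt{m/n})$ and proved that it is asymptotically normal and efficient. For smooth functionals they bounded the error of the normal approximation by $\widetilde O(m^{13/4}n^{-1/4})$. They attributed the exponent $1/4$ to the non-smoothness of the quantile projection, and left the dependence on $m$ as an open problem. Their bound is informative only for $m\ll n^{1/13}$, whereas the general $O(1/m)$ bound on the discretization bias falls below the sampling error only for $m\gg n^{1/2}$. This leads to the question studied here: how accurate is the normal approximation when $m$ is unrestricted?

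There are two obstacles. First, the estimating equation contains indicator functions. Its standardized linearization error has order $n^{-1/4}$ already for $m=1$, so an argument that bounds this error in absolute value cannot give a better rate. Second, as $m$ grows, the extreme quantiles move into regions of vanishing density, where the equation is badly conditioned. We show that the first obstacle costs at most a logarithm, and we find the exact polynomial cost of the second.

\subsection{Our Contributions}

Let $\dK$ be the Kolmogorov distance between the standardized error $(\eta_m^{(n)}(s)-\eta_m(s))f$ and the standard normal law, where $f$ has a Lipschitz derivative. Our main result is Theorem~\ref{thm:BE}. Under a subset of the hypotheses of \cite[Theorem 3.5]{CPZ26}, it gives
\[
\dK\lesssim\min\Big\{\frac{m\log n}{\sqrt n},\ \frac{\log^{4/5}n}{n^{3/10}}\Big\}.
\]
Thus asymptotic normality requires no relation between $m$ and $n$. Under a regularity condition on the decay of the reward densities, which holds in the numerical example of \cite{CPZ26}, the theorem gives $\dK\lesssim n^{-1/2}\log n$ with a constant free of $m$.

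We also revisit the estimation bound. Cheng and Zhang \cite{CZ26} constructed an instance on which the factor $\sqrt m$ is necessary up to logarithms. Theorem~\ref{thm:Winf} gives an instance-dependent bound, which reduces this factor to $\exp(C\sqrt{\log m})=m^{o(1)}$ whenever the densities vanish to finite order.

Theorem~\ref{thm:lower} shows that the exponents $3/10$ and $1/2$, and the order $\sqrt{\log m}$, cannot be improved.

On the technical side, we couple the data with Gaussian noise and rewrite the event that the statistic lies below a given level. Up to a small error, it is the event that one Gaussian variable lies below a threshold \emph{independent} of that variable. The non-smooth remainder then enters only through its mean and its second moment, both of which are $O(n^{-1/2}\log n)$. A stability estimate for the Bellman equation makes this argument uniform in $m$. What remains is a curvature term at the extreme quantiles, and it is this term that produces the exponent $3/10$.

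\subsection{Related Works}

\paragraph{Statistical Analysis of Distributional Reinforcement Learning.}
Rowland et al.\ \cite{R24} proved the convergence of quantile temporal-difference learning and the $O(1/m)$ approximation bound in $W_1$. Finite-sample rates for that algorithm appear in \cite{CLPZ26a,CLPZ26b}, and online inference in \cite{CZ26online}. Limit theorems without quantile projection are given in \cite{Z25,PZ26}.

The works closest to ours are \cite{CPZ26} and \cite{CZ26}. From \cite{CPZ26} we take the estimating equation, the factorization of its Jacobian, and the use of monotonicity to bound densities from below in the tails. The paper \cite{CZ26} proves an $m$-free root-$n$ bound in $W_2$ through a local contraction that holds for large $m$. Lemmas~\ref{lem:weights} and~\ref{lem:stab} below are $W_1$ statements of the same kind, and the first claim of Lemma~\ref{lem:expand} is a version of their $W_2$ bound for approximate solutions. We know of no improvement on the Berry--Esseen bound of \cite{CPZ26}.

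\paragraph{Berry--Esseen Bounds for Quantile Estimators.}
The standardized linearization error of a sample quantile has order $n^{-1/4}$ \cite{B66,K67}. Its Berry--Esseen rate is nevertheless $n^{-1/2}$, because its distribution function is a binomial probability \cite{Reiss74}. Our threshold is a substitute for this classical inversion. Root-$n$ rates are known for $L$-statistics with regular weights \cite{vZ84}, and nearly root-$n$ rates for regression quantiles \cite{P12}. The general inequalities for nonlinear statistics in \cite{CS07,SZ22,CYZ26} all involve the absolute size of the remainder.

We use the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT75}. Strong approximation of quantile processes, under a tail condition similar in spirit to Assumption~\ref{as:reg}, goes back to Cs\"org\H o and R\'ev\'esz \cite{CR78}. Our bound on the mean of the remainder adapts the replace-one argument of algorithmic stability \cite{BE02}.

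\medskip
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:outline} derives them from several lemmas, and Section~\ref{sec:concl} lists open questions. The appendices contain all remaining proofs.

\section{Preliminaries}\label{sec:prelim}

This section describes the model, the quantile fixed point and our assumptions.

\subsection{Problem Setup}

Consider a Markov decision process (MDP) with finite state and action spaces $\gS$ and $\gA$, discount factor $\gamma\in(0,1)$, and a fixed policy $\pi$. Given $(s,a)$, the reward $R\in[0,1]$ and the next state $S'$ are independent. The reward has distribution function $F_{s,a}$ and density $p_{s,a}$, and $S'\sim P(\cdot\mid s,a)$. Put $b=(1-\gamma)^{-1}$. The return $\sum_{t\ge0}\gamma^tR_t\in[0,b]$ from state $s$ has law $\eta^\pi(s)$, distribution function $F_s^\pi$ and density $p_s^\pi$.

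\subsection{Metrics and Notation}

We write $W_q$ for the $q$-Wasserstein metric and $\bar W_q(\bm\eta,\bm\eta')=\max_sW_q(\eta(s),\eta'(s))$. For an array $\bm z\in\RB^{\gS\times[m]}$, let
\[
\|\bm z\|_q=\max_s\Big(\frac1m\sum_{i}|z_{s,i}|^q\Big)^{1/q},\qquad
\|\bm z\|_\infty=\max_{s,i}|z_{s,i}|,\qquad
|\bm z|_1=\sum_{s,i}|z_{s,i}|.
\]
The positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, may change from line to line. They depend on the MDP, the policy and, where these appear, the test function $f$ and the variance bound $\sigma_0$. They do not depend on $m$ or $n$. For $N\ge1$ we write
\[
\Lambda_N=\exp\big(C\sqrt{\log(eN)}\big),
\]
with the same convention for $C$. In particular $\Lambda_N=N^{o(1)}$.

\subsection{Distributional Bellman Operator and Quantile Projection Operator}

The operator $\gT^\pi$ maps $\bm\eta=(\eta(s))_s$ to the laws of $R+\gamma X$, where the action is drawn from $\pi(\cdot\mid s)$ and $X\sim\eta(S')$. Let $\tau_i=(2i-1)/(2m)$ and $\bar\tau_i=\min\{\tau_i,1-\tau_i\}$. The projection $\bm\Pi_m$ replaces each law by the uniform distribution on its lower quantiles of levels $\tau_1,\dots,\tau_m$. The operator $\gT^\pi$ is a $\gamma$-contraction in every $\bar W_q$, and $\bm\Pi_m$ is non-expansive in $\bar W_\infty$ \cite[Proposition 4.15 and Lemma 5.25]{BDR23}. Hence $\bm\Pi_m\gT^\pi$ has a unique fixed point $\bm\eta_m$, whose ordered atoms we denote by $\theta_m(s,i)$.

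Let $\Theta=[0,b]^{\gS\times[m]}$; its elements need not be ordered. For $\bth\in\Theta$ put $\eta_\bth(s)=m^{-1}\sum_i\delta_{\theta(s,i)}$. Let $\Es$ denote the deterministic average over $(a,s',j)\in\gA\times\gS\times[m]$ with weights $\pi(a\mid s)P(s'\mid s,a)/m$. The distribution function and density of $(\gT^\pi\bm\eta_\bth)(s)$ are
\[
G_s^\bth(x)=\Es F_{s,a}\big(x-\gamma\theta(s',j)\big),\qquad
g_s^\bth(x)=\Es\, p_{s,a}\big(x-\gamma\theta(s',j)\big).
\]
We omit the superscript when $\bth=\bth_m$. Define
\[
U^\bth_{s,i}=U^\bth_{s,i}(a,s',j)=F_{s,a}\big(\theta(s,i)-\gamma\theta(s',j)\big),\qquad
H(\bth)_{s,i}=\Es U^\bth_{s,i}=G_s^\bth(\theta(s,i)).
\]
Then $\bH(\bth_m)=\btau$, where $\btau$ is the array with entries $\tau_i$.

Put $d_{s,i}=g_s(\theta_m(s,i))$, and call $m$ \emph{nondegenerate} if all $d_{s,i}$ are positive. In that case the Jacobian of $\bH$ at $\bth_m$ is
\[
\bm J_m=\operatorname{diag}(d_{s,i})(\bm I-\gamma\bm K_m),\qquad
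(\bm K_m\bm z)_{s,i}=\frac{\Es\big[p_{s,a}(\theta_m(s,i)-\gamma\theta_m(s',j))\,z_{s',j}\big]}{d_{s,i}}.
\]
Since $\bm K_m$ is a stochastic matrix, $\bm J_m$ is invertible, and $(\bm I-\gamma\bm K_m)^{-1}\ge\bm I$ entrywise.

\subsection{Main Assumptions}

The first assumption is in force throughout. It combines Assumptions 1 and 4 of \cite{CPZ26}.

\begin{assumption}\label{as:lip}
There are $L\ge1$ and $\kappa\in(0,1/2]$ such that each $p_{s,a}$, extended by zero, is $L$-Lipschitz on $\RB$, positive on $(0,1)$, nondecreasing on $[0,\kappa]$ and nonincreasing on $[1-\kappa,1]$.
\end{assumption}

We consider only nondegenerate $m$. Otherwise the Jacobian has a zero row and the asymptotic variance is undefined. All large $m$ are nondegenerate by Lemma~\ref{lem:basic}, and Assumption 2 of \cite{CPZ26} makes every $m$ nondegenerate \cite[Lemma A.2]{CPZ26}. We do not need Assumption 5 of that paper, on the return quantile function.

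The second assumption is used only where stated.

\begin{assumption}\label{as:reg}
There is $A<\infty$ such that, for all $(s,a)$ and $0<r\le\kappa$:
\begin{itemize}
\item[(L)] $p_{s,a}$ is Lipschitz on $[0,r]$ with constant $Ap_{s,a}(r)/r$;
\item[(R)] $p_{s,a}$ is Lipschitz on $[1-r,1]$ with constant $Ap_{s,a}(1-r)/r$.
\end{itemize}
\end{assumption}

Both assumptions hold for densities $r^{\beta_0-1}(1-r)^{\beta_1-1}h(r)$ with $\beta_0,\beta_1\ge2$ and $h$ positive and Lipschitz on $[0,1]$. This covers every Beta density allowed by Assumption~\ref{as:lip}.

\section{Main Results}\label{sec:main}

We first define the estimator. We then give the estimation bound, the Berry--Esseen bound, and the lower bounds.

\subsection{The Quantile Fixed Point Estimator}

For each $(s,a)$ we observe $n$ independent copies of $(R,S')$, independently across pairs. Let $\widehat Q_{s,a}$ be either their empirical law (the \emph{joint version}) or the product of the two empirical marginals (the \emph{product version}). Let $\widehat\gT_n^\pi$ be the Bellman operator built from the $\widehat Q_{s,a}$. The estimator $\bm\eta_m^{(n)}$ is the fixed point of $\bm\Pi_m\widehat\gT^\pi_n$, and $\hth\in\Theta$ is its array of ordered atoms.

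For $\bw\in\RB^{\gS\times[m]}$ put
\[
\psi_{s,a}=\frac{\pi(a\mid s)}m\sum_{i,j}w_{s,i}\,\ind\{R+\gamma\theta_m(S',j)\le\theta_m(s,i)\},
\]
where $(R,S')$ is drawn at $(s,a)$, and define
\[
\sigma^2(\bw)=
\begin{cases}
\sum_{s,a}\var(\psi_{s,a})&\text{in the joint version},\\[2pt]
\sum_{s,a}\big[\var(\EB[\psi_{s,a}\mid R])+\var(\EB[\psi_{s,a}\mid S'])\big]&\text{in the product version}.
\end{cases}
\]
The estimator in \cite{CPZ26} is defined as the product version, while the variance formula there is that of the joint version, which is the one adopted in \cite{CZ26}. Our results hold for both versions, each with its own variance.

\subsection{Non-asymptotic Analysis}

Let $\uF(h)=\min_{s,a}\min\{F_{s,a}(h),1-F_{s,a}(1-h)\}$ be the least mass that a reward law puts within distance $h$ of an endpoint.

\begin{theorem}\label{thm:Winf}
For every nondegenerate $m$, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
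\[
\bar W_\infty(\bm\eta_m^{(n)},\bm\eta_m)\le\frac{C}{\uF(1/\Lambda_m)}\sqrt{\frac{\log(2/\delta)}n}.
\]
In particular, if $\uF(h)\ge ch^\beta$ on $(0,1]$ for some $\beta<\infty$, the right side is at most $\Lambda_m\sqrt{\log(2/\delta)/n}$.
\end{theorem}

For $\mathrm{Beta}(\beta,\beta)$ rewards with $\beta\ge2$, the bounds of \cite{CZ26} give the order $\min\{\sqrt{m/n},n^{-1/(2\beta)}\}$. Theorem~\ref{thm:Winf} gives $n^{-1/2+o(1)}$ for any $m$ polynomial in $n$. The reason is that the sampling error of $G_s(x)$ is nearly proportional to $G_s(x)$ in the tail, rather than to its square root. The proof is in Section~\ref{sec:pfWinf}.

\subsection{Berry--Esseen Bound}

Fix $s_0\in\gS$ and a function $f$ with Lipschitz derivative on $[0,b]$. Let
\[
\varphi_{s,i}=\ind\{s=s_0\}\frac{f'(\theta_m(s,i))}m,\qquad
\bw_m=\bm J_m^{-\top}\bm\varphi,\qquad \sigma_m=\sigma(\bw_m).
\]
With $\Phi$ the standard normal distribution function, define
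\[
T_{m,n}=\frac{\sqrt n}{\sigma_m}\big(\eta_m^{(n)}(s_0)-\eta_m(s_0)\big)f,\qquad
\dK=\sup_{x\in\RB}\big|\PB(T_{m,n}\le x)-\Phi(x)\big|.
\]

\begin{theorem}\label{thm:BE}
Let $\sigma_0>0$. For every $n\ge2$ and every nondegenerate $m$ with $\sigma_m\ge\sigma_0$,
\begin{equation}\label{eq:BE}
\dK\le C\min\Big\{\frac{m\log n}{\sqrt n},\ \frac{\log^{3/4}n}{(mn)^{1/4}}+\frac{\Lambda_{m\wedge n}\log n}{\sqrt n}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:BEunif}
\dK\le Cn^{-3/10}\log^{4/5}n.
\end{equation}
If Assumption~\ref{as:reg} also holds, then
\begin{equation}\label{eq:BEreg}
\dK\le Cn^{-1/2}\log n.
\end{equation}
\end{theorem}

Some condition on $\sigma_m$ is needed, since $\sigma_m=0$ for constant $f$. The proof in \cite[Appendix E]{CPZ26} also uses $\inf_m\sigma_m>0$. The condition holds automatically when $\min f'>0$, by Lemma~\ref{lem:var}.

Since $m$ is unrestricted, the theorem also applies to the true return distribution. Lemma~\ref{lem:basic} gives $|(\eta_m(s_0)-\eta^\pi(s_0))f|\lesssim1/m$. Centering $T_{m,n}$ at $\eta^\pi(s_0)f$ therefore adds $O(\sqrt n/m)$ to each bound, and \eqref{eq:BEreg} is unchanged for $m\ge n$. Theorem~\ref{thm:BE} is proved in Section~\ref{sec:pfBE}.

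\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $f(x)=x$.
\begin{itemize}
\item[(i)] For every positive sequence $a_n\to0$ there is a two-state MDP satisfying Assumption~\ref{as:lip}, with $\inf_m\sigma_m>0$, and there are $m_k,n_k\to\infty$ such that
\[
\mathsf d_{m_k,n_k}\ge a_{n_k}n_k^{-3/10}\qquad\text{for all large }k.
\]
\item[(ii)] Consider the MDP with one state, one action and $\mathrm{Beta}(3,3)$ rewards, which satisfies both assumptions. Then $\mathsf d_{1,n}\ge cn^{-1/2}$ for even $n$. Moreover, for all large $m$,
\[
\liminf_{n\to\infty}\sqrt n\,\EB\bar W_\infty(\bm\eta_m^{(n)},\bm\eta_m)\ge\exp\big(c\sqrt{\log m}\big).
\]
\end{itemize}
\end{theorem}

Part (i) shows that \eqref{eq:BEreg} fails without Assumption~\ref{as:reg}. In the example, a reward density rises in many short steps that line up with the atoms of the next state. This biases the lowest estimated quantile. The effect is strongest when $m$ is about $n^{1/5}$, where the two bounds in \eqref{eq:BE} meet.

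\section{Proof Outlines}\label{sec:outline}

Here we reduce the three theorems to lemmas that are proved in the appendices.

\subsection{Analysis of Non-asymptotic Bound}\label{sec:pfWinf}

Let $\iota=(s,a,s')$ range over the triples with $P(s'\mid s,a)>0$. A \emph{noise} is a family $\omega=(\omega_\iota)$ of bounded functions on $[0,1]$ such that
\[
\omega_\iota(0)=0,\qquad\sum_{s'}P(s'\mid s,a)\,\omega_{s,a,s'}(1)=0.
\]
We write $\|\omega\|=\max_\iota\sup_u|\omega_\iota(u)|$. The data define a noise $\widehat\omega$ through
\[
\widehat Q_{s,a}\big((-\infty,r]\times\{s'\}\big)=P(s'\mid s,a)\,[u+\widehat\omega_{s,a,s'}(u)],\qquad u=F_{s,a}(r).
\]

This noise can be expressed through uniform samples. Fix $(s,a)$ and cut $[0,1]$ into intervals $(l_{s'},l_{s'}+P_{s'}]$ of lengths $P_{s'}=P(s'\mid s,a)$. In the joint version, generate each observation from one uniform variable: its interval gives $S'$, and its relative position in that interval gives $F_{s,a}(R)$. In the product version, use two independent uniform variables. Let $\xi$ and $\xi'$ be the centered empirical distribution functions of these uniform samples. Then, in the two versions respectively,
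\begin{equation}\label{eq:rep}
\widehat\omega_\iota(u)=\frac{\xi(l_{s'}+P_{s'}u)-\xi(l_{s'})}{P_{s'}},\qquad
\widehat\omega_\iota(u)=\xi(u)+\zeta_{s'}u+\zeta_{s'}\xi(u),
\end{equation}
where $\zeta_{s'}=[\xi'(l_{s'}+P_{s'})-\xi'(l_{s'})]/P_{s'}$. By Lemma~\ref{lem:KMT}(a), $\|\widehat\omega\|\lesssim\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

The key estimate is the following relative error bound, proved in Appendix~\ref{app:Winf}.

\begin{lemma}\label{lem:rel}
Let $\widehat G_s$ be the distribution function of $(\widehat\gT_n^\pi\bm\eta_m)(s)$, and let $u=C\|\widehat\omega\|/\uF(1/\Lambda_m)$. For all $x$,
\[
|\widehat G_s(x)-G_s(x)|\le u\,\big(\min\{G_s(x),1-G_s(x)\}+1/m\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:Winf}]
Let $m$ be large, and suppose $0<u\le1/10$. Choose $x_\pm$ with $G_s(x_\pm)=\tau_i\pm5u\bar\tau_i$. Since $1/m\le2\bar\tau_i$, Lemma~\ref{lem:rel} gives $\widehat G_s(x_-)<\tau_i<\widehat G_s(x_+)$. By Lemma~\ref{lem:basic}(c), $g_s\gtrsim\bar\tau_i$ on $[x_-,x_+]$. Hence
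\[
|\widehat G_s^{-1}(\tau_i)-\theta_m(s,i)|\le x_+-x_-\lesssim u.
\]
For the finitely many other nondegenerate $m$, the density $g_s$ is bounded below near each $\theta_m(s,i)$, so the same bound holds for $u\le c$. For larger $u$ it is trivial, because both quantiles lie in $[0,b]$. Since $\bm\Pi_m\widehat\gT^\pi_n$ is a $\gamma$-contraction,
\[
\bar W_\infty(\bm\eta_m^{(n)},\bm\eta_m)\le b\,\bar W_\infty(\bm\Pi_m\widehat\gT_n^\pi\bm\eta_m,\bm\eta_m)\lesssim u.\qedhere
\]
\end{proof}

\subsection{Analysis of Berry--Esseen Bound}\label{sec:pfBE}

We work on the sets of approximate solutions
\[
\Theta(\eps)=\big\{\bth\in\Theta:\ |H(\bth)_{s,i}-\tau_i|\le\sqrt{\eps\bar\tau_i}+\eps\ \text{ for all }s,i\big\}.
\]
Below, $\eps_0$ is a sufficiently small constant. The five statements that follow are proved in Appendix~\ref{app:BE}. The first two say that the equation $\bH(\bth)=\btau$ is well conditioned on average over quantile levels.

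\begin{lemma}\label{lem:weights}
We have $m^{-1}\sum_{s,i}d_{s,i}^{-1}\lesssim1$ and $|(\bw_m)_{s,i}|\lesssim(md_{s,i})^{-1}$. In particular, $|\bw_m|_1\lesssim1$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Let $0<\eps\le\eps_0$, $\bth\in\Theta(\eps)$ and $\varrho\ge0$. Put $\mathcal N=\{\bth'\in\Theta(\eps):\|\bH(\bth')-\bH(\bth)\|_\infty\le\varrho\}$. Then
\[
\sup_{\bth'\in\mathcal N}\|\bth'-\bth\|_1\lesssim\varrho+\eps,\qquad
\max_{s,i}\ \Es\sup_{\bth'\in\mathcal N}|U_{s,i}^{\bth'}-U_{s,i}^\bth|\lesssim\varrho+\eps.
\]
\end{lemma}

The next result is the probabilistic core of the paper. It shows that in the coordinates $\bH(\hth)$, neither the non-smoothness nor the dimension costs more than a logarithm. Put $\eps_n=n^{-1}\log n$.

\begin{proposition}\label{prop:core}
Let $n\ge2$.
\begin{itemize}
\item[(a)] With probability at least $1-Cn^{-3}$, $\hth\in\Theta(C\eps_n)$.
\item[(b)] If $|\bw|_1\le C_0$ and $\sigma(\bw)\ge\sigma_0$, then, with $C$ depending also on $C_0$,
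\[
\sup_x\Big|\PB\Big(\frac{\sqrt n}{\sigma(\bw)}\,\bw^\top(\bH(\hth)-\btau)\le x\Big)-\Phi(x)\Big|\le\frac{C\log n}{\sqrt n}.
\]
\end{itemize}
\end{proposition}

It remains to return from $\bH(\hth)$ to $\hth$. Fix the constants
\[
x_0=\min\Big\{\kappa,\frac{1-\gamma}{128L}\Big\},\qquad
\alpha=\frac13\min_s\min\{F_s^\pi(x_0),\,1-F_s^\pi(b-x_0)\}>0.
\]
The \emph{left tail} consists of the indices with $\tau_i\le\alpha$, the \emph{right tail} of those with $\tau_i\ge1-\alpha$, and the \emph{bulk} of the rest. For $\bth\in\Theta$ define
\[
\bDe=\bth-\bth_m,\qquad
\bm\Gamma=\bH(\bth)-\btau-\bm J_m\bDe,\qquad
B_{s,i}=G_s(\theta(s,i))-\tau_i-d_{s,i}\Delta_{s,i}.
\]
Let $\gB_-$ and $\gB_+$ be the sums of $|B_{s,i}|/(md_{s,i})$ over all states and over the left and right tail, respectively.

\begin{lemma}\label{lem:expand}
Let $0<\eps\le\eps_0$ and $\bth\in\Theta(\eps)$. Then $\|\bDe\|_2^2\lesssim\eps$. In the bulk $|\Gamma_{s,i}|\lesssim\eps$, and in the tails $|\Gamma_{s,i}-B_{s,i}|\le\frac12|B_{s,i}|+C\eps$. If $m$ is large, then $\theta(s,i)\le x_0$ and $B_{s,i}\ge0$ in the left tail.
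\end{lemma}

\begin{lemma}\label{lem:curv}
Let $0<\eps\le\eps_0$ and $\bth\in\Theta(\eps)$. Then
\[
\gB_\pm\lesssim\min\big\{m\eps,\ \eps^{3/4}m^{-1/4}+\Lambda_{m\wedge\eps^{-1}}\,\eps\big\}.
\]
Condition (L) of Assumption~\ref{as:reg} implies $\gB_-\lesssim\eps$, and condition (R) implies $\gB_+\lesssim\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
We may assume that $n$ is large. Take $\bth=\hth$ and put
\[
T^\circ=\frac{\sqrt n}{\sigma_m}\,\bw_m^\top(\bH(\hth)-\btau).
\]
By Lemma~\ref{lem:weights} and Proposition~\ref{prop:core}(b), the law of $T^\circ$ is within $Cn^{-1/2}\log n$ of the standard normal law in Kolmogorov distance. Taylor's formula for $f$ and the identity $\bm\varphi^\top\bDe=\bw_m^\top\bm J_m\bDe$ give
\begin{equation}\label{eq:decomp}
T_{m,n}=T^\circ-\frac{\sqrt n}{\sigma_m}\,\bw_m^\top\bm\Gamma+O\big(\sqrt n\,\|\bDe\|_2^2\big).
\end{equation}
On the event of Proposition~\ref{prop:core}(a), Lemmas~\ref{lem:weights} and~\ref{lem:expand} yield
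\[
|T_{m,n}-T^\circ|\lesssim\sqrt n\,(\eps_n+\gB_-+\gB_+).
\]
Lemma~\ref{lem:curv} bounds the right side by a deterministic quantity. Since $\Phi$ is Lipschitz, \eqref{eq:BE} and \eqref{eq:BEreg} follow. For \eqref{eq:BEunif}, apply $\min\{u,v\}\le u^{1/5}v^{4/5}$ to $u=mn^{-1/2}\log n$ and $v=(mn)^{-1/4}\log^{3/4}n$, and note that $\Lambda_nn^{-1/2}\log n\lesssim n^{-3/10}$.
\end{proof}

\subsection{Analysis of Lower Bounds}

We need two more lemmas, which are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:var}
If $\min f'>0$, then $\bw_m\ge0$ and $c\le\sigma_m\le C$ for all nondegenerate $m$.
\end{lemma}

\begin{lemma}\label{lem:comb}
Let $f(x)=x$ and $a_n\to0$. There are a two-state MDP satisfying Assumption~\ref{as:lip} and condition (R), a state $s_0$, sequences $m_k,n_k\to\infty$, and events $\mathcal O_k$ of probability at least $9/10$, with the following property. For $(m,n)=(m_k,n_k)$ with $k$ large and $\bth=\hth$, on $\mathcal O_k\cap\{\widehat\theta(s_0,1)\le\kappa\}$,
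\[
\sqrt n\,(\bw_m)_{s_0,1}B_{s_0,1}\ge k\,a_nn^{-3/10}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) We may assume $a_n\ge1/\log n$. Take the MDP of Lemma~\ref{lem:comb}, let $k$ be large, and work on the event of Proposition~\ref{prop:core}(a). The weights are nonnegative, the left-tail terms $B_{s,i}$ are nonnegative, and $\gB_+\lesssim\eps_n$. Lemma~\ref{lem:expand} therefore gives
\[
\bw_m^\top\bm\Gamma\ge\tfrac12(\bw_m)_{s_0,1}B_{s_0,1}-C\eps_n.
\]
Put $h=7a_nn^{-3/10}\le1$. By \eqref{eq:decomp} and Lemmas~\ref{lem:var} and~\ref{lem:comb},
\[
T_{m,n}\le T^\circ-h\ind_{\mathcal O_k}+Cn^{-1/2}\log n.
\]
Together with Proposition~\ref{prop:core}, this implies for every $x$ that
\[
\dK\ge\PB\big(\mathcal O_k\cap\{x<T^\circ\le x+h\}\big)-Cn^{-1/2}\log n.
\]
Integrating over $x\in[-2,1]$ gives
\[
3\dK\ge h\,\PB\big(\mathcal O_k\cap\{|T^\circ|\le1\}\big)-Cn^{-1/2}\log n.
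\]
The probability exceeds $1/2$ for large $k$, which proves (i).

(ii) For $m=1$ the estimator is $b$ times the lower sample median. For even $n$ this gives $\PB(T_{1,n}\le0)=\frac12+2^{-n-1}\binom n{n/2}$, and the first claim follows.

Now fix a large $m$ and drop the state from the notation. Put $x=\theta_m(1)$ and $\nu(y)=m^{-1}\#\{j:\gamma\theta_m(j)\le y\}$. If the first $N$ rewards are at most $\gamma^N$, the return is at most $2b\gamma^N$. Since $F(h)\ge h^3$, we get $F^\pi(2b\gamma^N)\ge\gamma^{3N^2}$. On the other hand, $F^\pi(x)\lesssim1/m$ by Lemma~\ref{lem:basic}(b). Taking $N=\lfloor c\sqrt{\log m}\rfloor$ shows that $x\le\exp(-c\sqrt{\log m})$.

Let $\bw=\bm J_m^{-\top}\bm e_1$, so that $\bw\ge\bm e_1/d_1$ entrywise. The variables $\nu(\theta_m(i)-R)$ are nonincreasing in $R$, and so their covariances are nonnegative. Also $\nu(x-R)$ vanishes unless $R\le x$. Hence
\[
\sigma^2(\bw)\ge\frac{\var(\nu(x-R))}{d_1^2}\ge\frac{(1-F(x))\,\EB\nu(x-R)^2}{d_1^2}.
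\]
We have $d_1=\int_0^xp'(r)\nu(x-r)\,\rd r$ and $(p')^2/p\le120$. The Cauchy--Schwarz inequality gives $d_1^2\le120x\,\EB\nu(x-R)^2$, and so $\sigma^2(\bw)\gtrsim1/x$.

Finally, $\widehat\theta(1)-\theta_m(1)=\bw^\top(\bH(\hth)-\btau)-\bw^\top\bm\Gamma$. For fixed $m$, the last term is $O_P(\eps_n)$ by Lemma~\ref{lem:fixed} and Proposition~\ref{prop:core}(a). By Proposition~\ref{prop:core}(b), $\sqrt n(\widehat\theta(1)-\theta_m(1))$ converges in law to a centered normal variable with variance $\sigma^2(\bw)$. Fatou's lemma completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

Smooth functionals of the quantile fixed point estimator are approximately Gaussian uniformly in the number of quantiles. Up to logarithms, the worst-case rate is $n^{-3/10}$ under Assumption~\ref{as:lip}, and it is $n^{-1/2}$ when the reward densities decay regularly. When the densities vanish to finite order, the $W_\infty$ error grows only subpolynomially in $m$.

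Several questions remain. We do not know whether the logarithms can be removed. Our constants depend on the instance, and we have not tracked their dependence on $\gamma$ or $|\gS|$. The Berry--Esseen bounds use the true variance and Lipschitz densities, so studentized statistics and densities with jumps require further work.

\appendix

\section{Preliminary Lemmas}

The reflection $r\mapsto1-r$, $\theta(s,i)\mapsto b-\theta(s,m+1-i)$ preserves Assumption~\ref{as:lip} and the sets $\Theta(\eps)$. For nondegenerate $m$ it maps $\bth_m$ to the fixed point of the reflected MDP. It exchanges the two tails, and it exchanges (L) and (R). We therefore prove tail estimates on the left only.

The Lipschitz property gives $p_{s,a}(r\pm v)\ge p_{s,a}(r)-Lv$ for $v\ge0$. Consequently
\begin{equation}\label{eq:sqrt}
p_{s,a}\le L,\qquad p_{s,a}^2\le2L\min\{F_{s,a},1-F_{s,a}\}.
\end{equation}

\subsection{Properties of the Return Distribution}

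\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] For $\bth\in\Theta$, the density $g_s^\bth$ is $L$-Lipschitz, vanishes outside $(0,b)$, and is nondecreasing on $(-\infty,\kappa]$. Hence $G_s^\bth(x)\le xg_s^\bth(x)$ on $[0,\kappa]$. The density $p_s^\pi$ has the same properties and is positive on $(0,b)$.
\item[(b)] If $\bth\in\Theta$ and $\|\bH(\bth)-\btau\|_\infty\le h$, then
\[
\|F_{\eta_\bth(s)}-F_s^\pi\|_\infty+\|G_s^\bth-F_s^\pi\|_\infty+\|g_s^\bth-p_s^\pi\|_\infty\lesssim h+1/m.
\]
\item[(c)] For all large $m$, $g_s\gtrsim\min\{G_s,1-G_s\}$ on $\RB$. In particular, $m$ is nondegenerate.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both densities are mixtures of the functions $p_{s,a}(\cdot-\gamma y)$ with $y\in[0,b]$. This gives everything except positivity. For any $r\in(0,1)$ and any $N$, the first $N$ rewards are all close to $r$ with positive probability. Thus every $\eta^\pi(s')$ has support $[0,b]$. For $x\in(0,b)$ we have $p_{s,a}(x-\gamma y)>0$ when $y$ is near $x$, and so $p_s^\pi(x)>0$.

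(b) If $\theta(s,i)\le x$, then $\tau_i\le G_s^\bth(x)+h$. If $\theta(s,i)>x$, then $\tau_i\ge G_s^\bth(x)-h$. Counting indices gives $\|F_{\eta_\bth(s)}-G_s^\bth\|_\infty\le h+1/m$. Therefore $\bar W_1(\bm\eta_\bth,\gT^\pi\bm\eta_\bth)\le b(h+1/m)$, and by contraction $\bar W_1(\bm\eta_\bth,\bm\eta^\pi)\le b^2(h+1/m)$. Since $F_{s,a}$ and $p_{s,a}$ are $L$-Lipschitz, the bounds for $G^\bth_s$ and $g^\bth_s$ follow. The first bound follows from the triangle inequality.

(c) Use (a) on $[0,\kappa]$, its reflection on $[b-\kappa,b]$, and (b) with $h=0$ on $[\kappa,b-\kappa]$.
\end{proof}

The next lemma is an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:smooth}
Let $N\ge1$. Then $p_s^\pi\le\Lambda_N(F_s^\pi+1/N)$ on $\RB$, and $(p_s^\pi)'\le\Lambda_N(p_s^\pi+1/N)$ on $(-\infty,\kappa]$.
\end{lemma}

\begin{proof}
Given the sequence of states and actions, the variables $\gamma^tR_t$ are independent. The derivative of the density of $\gamma^tR_t$ has $L^1$ norm at most $L\gamma^{-t}$. Put one derivative on each of the first $k$ factors of the convolution, and then average over the sequence. This shows that $F_s^\pi$ is smooth, with $\|(F_s^\pi)^{(k)}\|_\infty\le(L/\gamma)^{k^2}$.

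Let $\phi=F_s^\pi$ and $x\in\RB$, or let $\phi=p_s^\pi$ and $x\le\kappa$. In both cases $0\le\phi\le\phi(x)$ on $(-\infty,x]$, and $\|\phi^{(k)}\|_\infty\le M^{k^2}$ with $M=(L/\gamma)^4$. Take $k=2+\lfloor\sqrt{\log N}\rfloor$ and $h=M^{-k}N^{-1/k}$. On $[x-h,x]$, the Taylor polynomial of $\phi$ at $x$ of degree $k-1$ is bounded in absolute value by $\phi(x)+1/N$. Lemma~\ref{lem:markov} gives $\phi'(x)\le2k^2h^{-1}(\phi(x)+1/N)$, and $2k^2h^{-1}\le\Lambda_N$.
\end{proof}

\subsection{Other Preliminary Lemmas}

\begin{lemma}\label{lem:fixed}
For each nondegenerate $m$ there is $C_m$ such that, for all sufficiently small $\eps$ (depending on $m$) and all $\bth,\bth'\in\Theta(\eps)$,
\[
\|\bth-\bth'\|_\infty\le C_m\|\bH(\bth)-\bH(\bth')\|_\infty,\qquad
\|\bDe\|_\infty^2+\|\bm\Gamma\|_\infty+\max_{s,i}|B_{s,i}|\le C_m\eps.
\]
\end{lemma}

\begin{proof}
Suppose $\bH(\bth)=\btau$ and $h=\|\bDe\|_\infty>0$. If $\Delta_{s,i}=h$, then $H(\bth)_{s,i}\ge G_s(\theta_m(s,i)+(1-\gamma)h)>\tau_i$, a contradiction. The case $\Delta_{s,i}=-h$ is symmetric. Thus $\bth_m$ is the only solution in $\Theta$, and by compactness $\Theta(\eps)$ shrinks to $\{\bth_m\}$ as $\eps\to0$. The first claim now follows from the inverse function theorem. The second follows from the first and Taylor's formula, since the $p_{s,a}$ are Lipschitz.
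\end{proof}

We record three elementary facts. First, at most $2mu$ indices satisfy $\tau_i\le u$. Second, if $\phi\ge0$ is concave, nondecreasing and differentiable on $(0,\alpha]$, then
\begin{equation}\label{eq:riemann}
\frac1m\sum_{\tau_i\le\alpha}\phi'(\tau_i/2)\le4\phi(\alpha).
\end{equation}
This holds because the intervals $(\tau_i/2-1/(4m),\tau_i/2]$ are disjoint. Third, let $q$ be the inverse of $G_s^\bth$ on $(0,G_s^\bth(x_0)]$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:q}
q\text{ is concave},\qquad q'=1/(g_s^\bth\circ q),\qquad uq'(u)\le q(u)\le x_0.
\end{equation}

For $\bth\in\Theta(\eps)$ and $h\ge0$, define the interval
\[
I^\bth_{s,i}(h)=\{x\in[0,b]:|G_s^\bth(x)-H(\bth)_{s,i}|\le h\}.
\]
In the next lemma and in its applications, $o(1)$ tends to zero with $1/m+\eps+h$, uniformly in everything else.

\begin{lemma}\label{lem:intervals}
Let $1/m+\eps+h$ be small enough, and let $\bth\in\Theta(\eps)$.
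\begin{itemize}
\item[(a)] We have $G_s^\bth(x_0)>2\alpha$. In the left tail $I^\bth_{s,i}(h)\subset[0,x_0]$, and
\[
\frac1m\sum_{\tau_i\le\alpha}|I^\bth_{s,i}(h)|\le16x_0(h+\eps).
\]
\item[(b)] In the bulk $g_s^\bth\ge c$ on $I^\bth_{s,i}(h)$, and so $|I^\bth_{s,i}(h)|\lesssim h$.
\item[(c)] If $|\phi|\le M$, $\phi$ is $M$-Lipschitz, and $y_i,y_i'\in I^\bth_{s,i}(h)$, then
\[
\frac1m\sum_{i\text{ in the bulk}}\frac{|\phi(y_i)|}{g_s^\bth(y_i')}\le\int|\phi|+o(1)M.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from Lemma~\ref{lem:basic}(b). We have $|H(\bth)_{s,i}-\tau_i|\le\tau_i/4+2\eps$. In the left tail this gives $G_s^\bth<2\alpha$ on $I^\bth_{s,i}(h)$, which proves the inclusion. The indices with $\tau_i\le4(h+2\eps)$ contribute at most $8x_0(h+2\eps)$ to the average. For the others, $G_s^\bth\ge\tau_i/2$ on the interval, so its length is at most $2hq'(\tau_i/2)$. By \eqref{eq:riemann} and \eqref{eq:q}, they contribute at most $8x_0h$.

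(b) Let $q_s^\pi$ be the inverse of $F_s^\pi$. By Lemma~\ref{lem:basic}(a) and (b), every $x\in I^\bth_{s,i}(h)$ satisfies $x=q_s^\pi(\tau_i)+o(1)$ and $g_s^\bth(x)=p_s^\pi(q_s^\pi(\tau_i))+o(1)$. The function $p_s^\pi\circ q_s^\pi$ is bounded below on $[\alpha,1-\alpha]$.

(c) Up to $o(1)M$, the sum is a Riemann sum for $\int_\alpha^{1-\alpha}(|\phi|/p_s^\pi)(q_s^\pi(u))\,\rd u$. The integrand is bounded by $CM$ and is $CM$-Lipschitz. A change of variables bounds the integral by $\int|\phi|$.
\end{proof}

\section{Omitted Proofs of Non-asymptotic Analysis}\label{app:Winf}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
We have $\widehat G_s(x)-G_s(x)=\Es\widehat\omega_\iota\big(F_{s,a}(x-\gamma\theta_m(s',j))\big)$. Since $\widehat\omega_\iota(0)=0$,
\[
|\widehat G_s(x)-G_s(x)|\le\|\widehat\omega\|\,\Es\ind\{\gamma\theta_m(s',j)\le x\}.
\]
By Lemma~\ref{lem:smooth}, $\log(F_{s'}^\pi+1/m)$ is $\Lambda_m$-Lipschitz. With $h=\gamma/\Lambda_m$, this gives
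\[
F_{s'}^\pi(x/\gamma)\le e\,\big[F_{s'}^\pi((x-h)/\gamma)+1/m\big].
\]
Applying Lemma~\ref{lem:basic}(b) to both sides, we obtain
\[
\Es\ind\{\gamma\theta_m(s',j)\le x\}\lesssim\Es\ind\{\gamma\theta_m(s',j)\le x-h\}+\frac1m\le\frac{G_s(x)}{\uF(h)}+\frac1m.
\]
Absorbing $\gamma$ into $\Lambda_m$ proves the bound with $G_s(x)$. Since $\Es\widehat\omega_\iota(1)=0$, we may replace $\widehat\omega_\iota$ by $\widehat\omega_\iota-\widehat\omega_\iota(1)$. The reflected argument then gives the bound with $1-G_s(x)$.
\end{proof}

\section{Omitted Proofs of Berry--Esseen Bound}\label{app:BE}

For any finite set of nondegenerate $m$, Lemma~\ref{lem:weights} is trivial, and Lemmas~\ref{lem:stab}, \ref{lem:expand} and~\ref{lem:curv} follow from Lemma~\ref{lem:fixed}. In proving these four lemmas we may therefore assume that $m$ is large.

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
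By \eqref{eq:riemann} and \eqref{eq:q}, each tail contributes at most $4x_0$ to $m^{-1}\sum_id_{s,i}^{-1}$. In the bulk $d_{s,i}\ge c$. This proves the first claim.

For an array $\bm z$, let $\phi_s(x)=\gamma\Es[p_{s,a}(x-\gamma\theta_m(s',j))z_{s',j}]$. Its supremum norm and its Lipschitz constant are at most $L\|\bm z\|_1$, and $\int|\phi_s|\le\gamma\|\bm z\|_1$. Moreover $(\gamma\bm K_m\bm z)_{s,i}=\phi_s(\theta_m(s,i))/d_{s,i}$. The tail bound and Lemma~\ref{lem:intervals}(c) give
\[
\|\gamma\bm K_m\bm z\|_1\le(\gamma+8Lx_0+o(1))\|\bm z\|_1\le\frac{1+\gamma}2\|\bm z\|_1.
\]
We have $|\bm\varphi^\top\bm z|\le\|f'\|_\infty\|\bm z\|_1$, and the coordinate vector $\bm e_{s,i}$ satisfies $\|\bm e_{s,i}\|_1=1/m$. Hence
\[
d_{s,i}|(\bw_m)_{s,i}|=|\bm\varphi^\top(\bm I-\gamma\bm K_m)^{-1}\bm e_{s,i}|\le2b\|f'\|_\infty/m.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}

\begin{proof}
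We may assume $\varrho\le4\sqrt\eps$, since larger values give the same set $\mathcal N$. Let $\bth'\in\mathcal N$, $\ell=\|\bth'-\bth\|_1$ and $\phi_s=G_s^{\bth'}-G_s^\bth$. The supremum norm and the Lipschitz constant of $\phi_s$ are at most $L\ell$, and $\int|\phi_s|\le\gamma\ell$. Also
\[
|G_s^\bth(\theta'(s,i))-G_s^\bth(\theta(s,i))|\le\varrho+|\phi_s(\theta'(s,i))|.
\]
Thus $\theta'(s,i)\in I^\bth_{s,i}(h)$ with $h=\varrho+\|\phi_s\|_\infty$, and $h$ is small by Lemma~\ref{lem:basic}(b). In the bulk, use the mean value theorem and parts (b) and (c) of Lemma~\ref{lem:intervals}. In the tails, use part (a). The result is
\[
\ell\le C\varrho+(\gamma+o(1))\ell+32x_0(\varrho+L\ell+\eps).
\]
Since $32Lx_0\le(1-\gamma)/4$, the first claim follows.

Consequently there is $h\lesssim\varrho+\eps$ such that $\theta'(s,i)\in I^\bth_{s,i}(h)$ for all $\bth'\in\mathcal N$ and all $s,i$. Write $I^\bth_{s,i}(h)=[x_-,x_+]$. Then
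\[
\sup_{\bth'\in\mathcal N}|U_{s,i}^{\bth'}-U_{s,i}^\bth|\le F_{s,a}(x_+-\gamma\theta(s',j))-F_{s,a}(x_--\gamma\theta(s',j))+L|I^\bth_{s',j}(h)|.
\]
Under $\Es$, the difference on the right averages to $G_s^\bth(x_+)-G_s^\bth(x_-)\le2h$. The last term averages to $O(h+\eps)$ by Lemma~\ref{lem:intervals}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

\begin{proof}
We may assume that $n$ is large. Write $\eps=\eps_n$ and $\sigma=\sigma(\bw)$, and note that $\sigma\lesssim1$. Define
\[
N(\omega,\bth)_{s,i}=\Es\,\omega_\iota(U_{s,i}^\bth),\qquad
\varrho(\bth,\bth')=\|\bH(\bth)-\bH(\bth')\|_\infty.
\]
The array $\bN(\omega,\bth)$ is linear in $\omega$, and $\|\bN(\omega,\bth)\|_\infty\le\|\omega\|$.

\medskip\noindent\emph{Step 1: deterministic estimates.}
Fix a sufficiently large constant $K$. Call a noise \emph{regular} if
\[
|\omega_\iota(u)-\omega_\iota(v)|\le K\big(\sqrt{\eps|u-v|}+\eps\big)\qquad\text{for all }\iota,u,v.
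\]
Say that $\bth\in\Theta$ \emph{solves} $\omega$ if $\|\bH(\bth)+\bN(\omega,\bth)-\btau\|_\infty\le K\eps$.

Let $\bth$ solve a regular $\omega$, and put $z=|H(\bth)_{s,i}-\tau_i|$. Compare $\omega_\iota(U^\bth_{s,i})$ with $\omega_\iota(0)$ and with $\omega_\iota(1)$, both of which average to zero under $\Es$. Jensen's inequality gives $z\le K\sqrt{\eps(\bar\tau_i+z)}+2K\eps$. Hence
\begin{equation}\label{eq:F1}
\bth\in\Theta(C\eps).
\end{equation}
For regular $\omega$ and any $\bth,\bth'\in\Theta(C\eps)$, Jensen's inequality and Lemma~\ref{lem:stab} give
\begin{equation}\label{eq:F2}
\|\bN(\omega,\bth)-\bN(\omega,\bth')\|_\infty\lesssim\sqrt{\eps\varrho(\bth,\bth')}+\eps.
\end{equation}
Suppose that $\bth$ and $\bth'$ solve regular noises $\omega$ and $\omega'$. Subtracting the two equations gives $\varrho\le\|\omega-\omega'\|+C\sqrt{\eps\varrho}+C\eps$, and so
\begin{equation}\label{eq:F3}
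\varrho(\bth,\bth')\lesssim\|\omega-\omega'\|+\eps.
\end{equation}

\medskip\noindent\emph{Step 2: Gaussian noise.}
In \eqref{eq:rep}, drop the term $\zeta_{s'}\xi(u)$. Then replace each $\xi$ and $\xi'$ by $n^{-1/2}$ times its Brownian bridge from Lemma~\ref{lem:KMT}(b), using independent couplings. This defines a continuous centered Gaussian noise $\omega$. By Lemma~\ref{lem:KMT}, the event $\gE_0=\{\|\widehat\omega-\omega\|\le C\eps\}$ has probability at least $1-Cn^{-3}$. A bridge has the same covariance as $\sqrt n\,\xi$. Therefore
\[
V=-\bw^\top\bN(\omega,\bth_m)
\]
is centered normal with variance $\sigma^2/n$.

After enlarging the probability space, write each bridge as $\sW(u)-u\sW(1)$ for a Brownian motion $\sW$. In the joint version, also split $\sW$ into its rescaled pieces on the intervals $(l_{s'},l_{s'}+P_{s'}]$. In either version we obtain a finite family of independent standard Brownian motions on $[0,1]$ such that
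\begin{equation}\label{eq:BM}
\omega_\iota(u)=n^{-1/2}\big[c_\iota\sW_\iota(u)+uZ_\iota\big].
\end{equation}
Here $\sW_\iota$ is a member of the family, $c_\iota$ is a constant, and $Z_\iota$ is a fixed linear combination of the terminal values. In particular $\EB\|\omega\|^2\lesssim1/n$.

Let $\gE$ be the event that every member of the family satisfies
\begin{equation}\label{eq:mod}
n^{-1/2}|\sW(u)-\sW(v)|\le C_1\big(\sqrt{\eps|u-v|}+\eps\big)\qquad\text{for all }u,v.
\end{equation}
Let $\gE'\supset\gE$ be the same event with $3C_1$ in place of $C_1$. For a large constant $C_1$ we have $\PB(\gE^c)\lesssim n^{-3}$. This follows from a union bound over pairs of points in the grid $\{k/n\}$, together with the reflection principle inside each cell. On $\gE'$ the noise $\omega$ is regular and $\|\omega\|\lesssim\sqrt\eps$.

The number $H(\hth)_{s,i}+N(\widehat\omega,\hth)_{s,i}$ is the value of the distribution function of $(\widehat\gT^\pi_n\bm\eta_m^{(n)})(s)$ at its $\tau_i$-quantile. The sampled rewards are almost surely distinct, so the atoms of this law have mass at most $|\gS|/n$. Hence $\hth$ solves $\omega$ on $\gE_0$. Part (a) now follows from \eqref{eq:F1}.

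\medskip\noindent\emph{Step 3: a threshold independent of $V$.}
By monotonicity of distribution functions, it suffices to prove (b) for $|x|\le2\sqrt{\log n}$. Fix such an $x$, and put $t=\sigma x/\sqrt n$. Define
\[
\omega^\circ=\frac{\EB[V\omega]}{\EB V^2},\qquad\omega^\perp=\omega-V\omega^\circ.
\]
Since $(V,\omega)$ is jointly Gaussian, the noise $\omega^\perp$ is independent of $V$. By \eqref{eq:BM}, each covariance $n\EB[\omega_\iota(u)\omega_{\iota'}(v)]$ is $C$-Lipschitz in $u$. Since $|\bw|_1\le C_0$ and $\sigma\ge\sigma_0$, the deterministic noise $\omega^\circ$ is therefore $C$-Lipschitz.

For any noise $\omega'$, let
\[
D(\omega',\bth)=-\bw^\top[\bN(\omega',\bth)-\bN(\omega',\bth_m)].
\]
Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:Dcirc}
|D(\omega^\circ,\bth)|\lesssim\sqrt\eps\qquad\text{for }\bth\in\Theta(C\eps).
\end{equation}

Consider the continuous map
\[
\bm\Psi(\bth)=\bH(\bth)+\bN\big(\omega^\perp+[t-D(\omega^\perp,\bth)]\,\omega^\circ,\ \bth\big)-\btau.
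\]
Its $(s,i)$ coordinate equals $-\tau_i$ when $\theta(s,i)=0$, and equals $1-\tau_i$ when $\theta(s,i)=b$. Brouwer's theorem, applied to the projection of $\bth-\bm\Psi(\bth)$ onto $\Theta$, therefore gives a zero of $\bm\Psi$. Let $\bth^*$ be the lexicographically smallest zero, which is a Borel function of $\omega^\perp$. Put
\[
D^*=D(\omega^\perp,\bth^*),\qquad v^*=t-D^*,\qquad\omega^*=\omega^\perp+v^*\omega^\circ.
\]
The threshold $v^*$ is independent of $V$, and $\bth^*$ solves $\omega^*$ with zero residual.

We always have $|V|+|D^*|\lesssim\|\omega\|$. Hence on $\gE'$ the noises $\omega^\perp$ and $\omega^*$ are regular, and $\bth^*\in\Theta(C\eps)$. Moreover $\varrho(\bth^*,\bth_m)\le\|\omega^*\|\lesssim\|\omega\|+|t|$. By \eqref{eq:F2},
\begin{equation}\label{eq:second}
|D^*|^2\lesssim\eps\,(\|\omega\|+|t|+\eps)\lesssim\eps^{3/2}\qquad\text{on }\gE'.
\end{equation}

\medskip\noindent\emph{Step 4: comparison of events.}
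Let $X=\bw^\top(\bH(\hth)-\btau)$, and work on $\gE\cap\gE_0$. Since $\hth$ solves $\omega$, the bound \eqref{eq:Dcirc} gives
\[
X=V+D(\omega,\hth)+O(\eps)=V+D(\omega^\perp,\hth)+O(\eps).
\]
By definition, $t=v^*+D(\omega^\perp,\bth^*)$. Also $\omega-\omega^*=(V-v^*)\omega^\circ$, so \eqref{eq:F3} gives $\varrho(\hth,\bth^*)\lesssim|V-v^*|+\eps$. Applying \eqref{eq:F2} to $\omega^\perp$, we get
\[
|(X-t)-(V-v^*)|\le C\sqrt{\eps|V-v^*|}+C\eps\le\tfrac12|V-v^*|+C\eps.
\]
Thus $V\le v^*-C\eps$ implies $X\le t$, and $X\le t$ implies $V\le v^*+C\eps$. Conditioning on $\omega^\perp$ yields
\begin{equation}\label{eq:cond}
\PB(X\le t)=\EB\,\Phi\big(x-\sqrt nD^*/\sigma\big)+O(\sqrt n\,\eps).
\end{equation}

\medskip\noindent\emph{Step 5: the mean of $D^*$.}
We show that $|\EB D^*|\lesssim\eps$. Cut $[0,1]$ into $M=\lceil1/\eps\rceil$ equal cells. Let $\beta_{\iota,k}$ be $n^{-1/2}$ times the increment of $\sW_\iota$ over the $k$th cell, and define
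\[
Y_{s,i}=\Es\Big[c_\iota\sum_{k=1}^M\beta_{\iota,k}\big(\ind\{k\le MU_{s,i}^{\bth^*}\}-\ind\{k\le MU_{s,i}^{\bth_m}\}\big)\Big].
\]
On $\gE$ we have $D^*=D(\omega,\bth^*)+O(\eps)$ by \eqref{eq:Dcirc}. The linear terms in \eqref{eq:BM} contribute $O(\eps)$ to $D(\omega,\bth^*)$, because $n^{-1/2}|Z_\iota|\lesssim\sqrt\eps$ and $\Es|U^{\bth^*}_{s,i}-U^{\bth_m}_{s,i}|\lesssim\sqrt\eps$. Rounding the arguments of $\sW_\iota$ down to the grid costs $O(\eps)$ by \eqref{eq:mod}. So $D^*=-\sum_{s,i}w_{s,i}Y_{s,i}+O(\eps)$ on $\gE$.

The variables $D^*$ and $\sum_k|\beta_{\iota,k}|$ have bounded second moments. By the Cauchy--Schwarz inequality, $\gE^c$ contributes $O(n^{-3/2})$ to each expectation in this step. It therefore suffices to show $|\EB Y_{s,i}|\lesssim\eps$.

Reverse the sign of all increments of $\sW_\iota$ inside the $k$th cell, and let $\bth^{\iota,k}$ be the resulting value of $\bth^*$. This operation preserves the law of the Brownian family and changes the sign of $\beta_{\iota,k}$. Since $U^{\bth_m}_{s,i}$ is deterministic,
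\begin{equation}\label{eq:flip}
\EB Y_{s,i}=\frac12\,\EB\,\Es\Big[c_\iota\sum_{k=1}^M\beta_{\iota,k}\big(\ind\{k\le MU_{s,i}^{\bth^*}\}-\ind\{k\le MU_{s,i}^{\bth^{\iota,k}}\}\big)\Big].
\end{equation}

Suppose that the original family lies in $\gE$. Every increment of the modified motion is a signed sum of at most three original increments, so the modified family lies in $\gE'$. The modification changes $\omega$, and hence $\omega^\perp$, by $O(\eps)$ in norm. Write $\varrho=\varrho(\bth^*,\bth^{\iota,k})$. By \eqref{eq:F2}, $D^*$ changes by $O(\sqrt{\eps\varrho}+\eps)$, and so does $\omega^*$. Now \eqref{eq:F3} gives $\varrho\lesssim\sqrt{\eps\varrho}+\eps$. That is, $\varrho\lesssim\eps$ for all $\iota$ and $k$. By Lemma~\ref{lem:stab},
\[
h_{s,i}=\max_{\iota,k}\big|U_{s,i}^{\bth^{\iota,k}}-U_{s,i}^{\bth^*}\big|\qquad\text{satisfies}\qquad\Es h_{s,i}\lesssim\eps.
\]
The $k$th term in \eqref{eq:flip} vanishes unless $|k/M-U_{s,i}^{\bth^*}|\le h_{s,i}$. At most $2Mh_{s,i}+1$ values of $k$ qualify, and each has $|\beta_{\iota,k}|\lesssim\eps$ on $\gE$. Therefore $|\EB Y_{s,i}|\lesssim\eps(M\eps+1)+n^{-3/2}\lesssim\eps$.

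\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{eq:second}, $\sqrt n|D^*|/\sigma\le1$ on $\gE$. Also $|\Phi''(y)|\lesssim(1+|x|)^{-1}$ for $|y-x|\le1$. Taylor's formula gives
\[
\big|\EB\Phi(x-\sqrt nD^*/\sigma)-\Phi(x)\big|\lesssim\sqrt n\,|\EB D^*|+\frac{n\,\EB[|D^*|^2\ind_\gE]}{1+|x|}+\EB\big[(1+\sqrt n|D^*|)\ind_{\gE^c}\big].
\]
The first term is $O(\sqrt n\,\eps)$ by Step 5. The second is $O(\sqrt n\,\eps)$ by the first bound in \eqref{eq:second}, since $\EB\|\omega\|+|t|+\eps\lesssim(1+|x|)/\sqrt n$. The third is $O(n^{-3/2})$. Together with \eqref{eq:cond}, this proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expand}}

\begin{proof}
Fix $s$, put $t_i=G_s(\theta(s,i))$, and let $q$ be the inverse of $G_s$ as in \eqref{eq:q}. By Lemma~\ref{lem:stab}, $|t_i-\tau_i|\le2\sqrt\eps+L\|\bDe\|_1\lesssim\sqrt\eps$. Apply Lemma~\ref{lem:intervals} at $\bth_m$. In the bulk it gives $|\Delta_{s,i}|\lesssim\sqrt\eps$. In the left tail it shows that $\theta(s,i)$ and $\theta_m(s,i)$ lie in $[0,x_0]$. Since $G_s$ is convex there, $B_{s,i}\ge0$.

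By \eqref{eq:sqrt}, $\sqrt{F_{s,a}}$ is $\sqrt L$-Lipschitz. Minkowski's inequality then gives $|\sqrt{G_s^\bth}-\sqrt{G_s}|\le\sqrt L\|\bDe\|_2$. The definition of $\Theta(\eps)$ gives $|\sqrt{H(\bth)_{s,i}}-\sqrt{\tau_i}|\le2\sqrt\eps$. Hence
\begin{equation}\label{eq:hell}
|\sqrt{t_i}-\sqrt{\tau_i}|\le\rho,\qquad\text{where }\rho=2\sqrt\eps+\sqrt L\|\bDe\|_2.
\end{equation}

Consider the left tail. The indices with $\tau_i\le16\rho^2$ contribute at most $32\rho^2x_0^2$ to $m^{-1}\sum_i\Delta_{s,i}^2$. For the others, $t_i\ge\tau_i/2$ and $|t_i-\tau_i|\le3\rho\sqrt{\tau_i}$. By \eqref{eq:q},
\[
\Delta_{s,i}^2\le9\rho^2\tau_i\,q'(\tau_i/2)^2\le18\rho^2x_0\,q'(\tau_i/2).
\]
By \eqref{eq:riemann}, these indices contribute at most $72\rho^2x_0^2$. Adding the right tail and the bulk, we find
\[
\|\bDe\|_2^2\le C\eps+208x_0^2\big(8\eps+2L\|\bDe\|_2^2\big).
\]
Since $416Lx_0^2<1/2$, we conclude that $\|\bDe\|_2^2\lesssim\eps$ and $2\sqrt\eps\le\rho\lesssim\sqrt\eps$.

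In the bulk, Taylor's formula gives $|\Gamma_{s,i}|\lesssim\Delta_{s,i}^2+\|\bDe\|_2^2\lesssim\eps$. In the left tail, put $y=\theta_m(s,i)-\gamma\theta_m(s',j)$ and expand only in $\Delta_{s',j}$:
\[
\Gamma_{s,i}=B_{s,i}-\gamma\,\Es\big[\big(p_{s,a}(y+\Delta_{s,i})-p_{s,a}(y)\big)\Delta_{s',j}\big]+O(\|\bDe\|_2^2).
\]
Between $y$ and $y+\Delta_{s,i}$ the density $p_{s,a}$ is nondecreasing and $L$-Lipschitz. Therefore
\[
\big(p_{s,a}(y+\Delta_{s,i})-p_{s,a}(y)\big)^2\le2L\big[F_{s,a}(y+\Delta_{s,i})-F_{s,a}(y)-p_{s,a}(y)\Delta_{s,i}\big].
\]
The bracket on the right averages to $B_{s,i}$ under $\Es$. By the Cauchy--Schwarz inequality, the middle term in the expansion is at most $\sqrt{2LB_{s,i}}\,\|\bDe\|_2\le B_{s,i}/2+L\|\bDe\|_2^2$ in absolute value.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv}}

\begin{proof}
We keep the notation of the previous proof and treat the left tail of one state. If $\tau_i\le36\rho^2$, then $|t_i-\tau_i|\lesssim\eps$ by \eqref{eq:hell}, and so $B_{s,i}/d_{s,i}\le C\eps/d_{s,i}+x_0$. There are $O(m\eps)$ such indices. By Lemma~\ref{lem:weights}, they contribute $O(\eps)$ to $\gB_-$.

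For the remaining indices, $|t_i-\tau_i|\le h_i\le\tau_i/2$, where $h_i=3\rho\sqrt{\tau_i}$. Let $x\le x'$ be the points $\theta(s,i)$ and $\theta_m(s,i)$ in increasing order. Put $\delta=x'-x$, which we may assume to be positive. Then
\[
G_s(x)\ge\frac{\tau_i}2,\qquad g_s(x')\ge g_s(x)\ge\frac{G_s(x)}x\ge\tau_i,\qquad\delta\le\frac{h_i}{g_s(x)}\lesssim\sqrt{\frac\eps{\tau_i}}.
\]
By the concavity of $q$,
\begin{equation}\label{eq:Bbound}
\frac{B_{s,i}}{d_{s,i}}=\int_{\tau_i}^{t_i}\big(q'(\tau_i)-q'(u)\big)\,\rd u\le\frac{h_i}{g_s(x)}\cdot\frac{g_s(x')-g_s(x)}{g_s(x')}.
\end{equation}
We bound the last ratio in three ways.

\medskip\noindent\emph{The bound $m\eps$.}
The ratio is at most $L\delta/\tau_i$. Hence $\gB_-\lesssim\eps+m^{-1}\sum_i\eps\tau_i^{-2}\lesssim m\eps$.

\medskip\noindent\emph{The second general bound.}
Fix $(a,s')$ and write $p=p_{s,a}$ and $y_j=\gamma\theta_m(s',j)$. Let $\nu$ be the uniform law on the $y_j$, and let $\nu^\pi$ be the law of $\gamma$ times the return from $s'$. We have
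\[
\int[p(x'-y)-p(x-y)]\,\nu(\rd y)=\int_0^{x'}p'(r)\,\nu\big((x-r,x'-r]\big)\,\rd r,
\]
and the same identity holds for $\nu^\pi$. Here $p'\ge0$. The integrand on the right vanishes outside $\mathcal U=\bigcup_j(x-y_j,x'-y_j]$. By Lemma~\ref{lem:basic}(b),
\[
\nu\big((x-r,x'-r]\big)\le\nu^\pi\big((x-r,x'-r]\big)+\frac Cm\ind_{\mathcal U}(r).
\]

Let $J\ge1$ be an integer. The intervals with $j<J$ have total length at most $(J-1)\delta$. The others, if there are any, lie to the left of $x'-y_J$, and $p(x'-y_J)\le J^{-1}\sum_jp(x'-y_j)$ by monotonicity. Thus
\[
\int_{\mathcal U}p'\le(J-1)L\delta+\frac1J\sum_jp(x'-y_j).
\]
Average over $(a,s')$ and take $J=\lceil\sqrt{mg_s(x')/\delta}\rceil$. This gives
\[
g_s(x')-g_s(x)\le p_s^\pi(x')-p_s^\pi(x)+C\sqrt{\delta g_s(x')/m}.
\]

Let $N=m\wedge\eps^{-1}$, so that $1/N\lesssim\tau_i\le g_s(x')$. Lemmas~\ref{lem:smooth} and~\ref{lem:basic}(b) give $p_s^\pi(x')-p_s^\pi(x)\lesssim\Lambda_N\delta g_s(x')$. Substituting in \eqref{eq:Bbound}, we obtain
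\[
\frac{B_{s,i}}{d_{s,i}}\lesssim\frac{\Lambda_N\eps}{\tau_i}+\frac{\eps^{3/4}}{m^{1/2}\tau_i^{5/4}}.
\]
Over the remaining indices, $m^{-1}\sum_i\tau_i^{-1}\lesssim\log(eN)$, which is absorbed into $\Lambda_N$. Also $m^{-1}\sum_i\tau_i^{-5/4}\lesssim m^{1/4}$. Hence $\gB_-\lesssim\Lambda_N\eps+\eps^{3/4}m^{-1/4}$.

\medskip\noindent\emph{The bound under (L).}
We first prove that
\begin{equation}\label{eq:doubling}
\nu^\pi([0,y])\lesssim\nu^\pi([0,y-y^{3/2}])\qquad\text{for }0<y\le x_0.
\end{equation}
There is $A'>0$ such that $rp'(r)\le A'p(r)$ almost everywhere on $(0,1)$, for every reward density $p$. This follows from (L) near $0$, from monotonicity near $1$, and from positivity and the Lipschitz property in between. Thus $p(\lambda r)\ge\lambda^{A'}p(r)$ for $0<\lambda\le1$.

Let $k$ be the least integer with $b\gamma^k\le y^{3/2}$. Put $\lambda=1-2\sqrt y$ and $X_k=\sum_{t<k}\gamma^{t+1}R_t$, with rewards generated from $s'$. Condition on the states and actions, and rescale the $k$ rewards by $\lambda$ in the integral over their joint density. This gives
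\[
\nu^\pi([0,y-y^{3/2}])\ge\PB(X_k\le\lambda y)\ge\lambda^{k(1+A')}\PB(X_k\le y)\ge\lambda^{k(1+A')}\nu^\pi([0,y]).
\]
Since $\lambda\ge1/2$ and $k\sqrt y\lesssim1$, the bound \eqref{eq:doubling} follows.

Now let $y\in[x,x']$ and $h=y^{3/2}$. Condition (L) gives $p'(r)\le Ah^{-1}[p(r)+p(h)]$ for almost every $r\in[0,\kappa]$. By \eqref{eq:doubling}, Lemma~\ref{lem:basic}(b) and monotonicity,
\[
p(h)\,\nu([0,y])\lesssim p(h)\,\nu([0,y-h])+\frac1m\le\int p(y-v)\,\nu(\rd v)+\frac1m.
\]
Average over $(a,s')$ and use $g_s(y)\ge\tau_i\ge1/(2m)$. We obtain $g_s'(y)\lesssim y^{-3/2}g_s(y)$ for almost every $y\in[x,x']$. The ratio in \eqref{eq:Bbound} is therefore $O(\delta x^{-3/2})$. Since $\tau_i\le2xg_s(x)$ and $\sqrt q$ is concave,
\[
\frac{B_{s,i}}{d_{s,i}}\lesssim\frac{\eps\tau_i}{x^{3/2}g_s(x)^2}\lesssim\frac{\eps}{\sqrt x\,g_s(x)}=2\eps\,(\sqrt q)'(G_s(x))\le2\eps\,(\sqrt q)'(\tau_i/2).
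\]
Applying \eqref{eq:riemann} to $\sqrt q$ gives $\gB_-\lesssim\eps$.
\end{proof}

\section{Omitted Proofs of Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
Write $\bw=\bw_m$. Since $(\bm I-\gamma\bm K_m)^{-1}\ge\bm I$, we have $w_{s,i}d_{s,i}\ge\varphi_{s,i}\ge0$. The upper bound on $\sigma_m$ follows from $|\bw|_1\lesssim1$.

Let $\mu_{s,a}$ put mass $w_{s,i}\pi(a\mid s)P(s'\mid s,a)/m$ at $\theta_m(s,i)-\gamma\theta_m(s',j)$, for each $(i,s',j)$. Then $\EB[\psi_{s,a}\mid R]=\mu_{s,a}([R,\infty))$. The masses of all the $\mu_{s,a}$ add up to $|\bw|_1$, and
\[
\sum_{s,a}\int p_{s,a}\,\rd\mu_{s,a}=\sum_{s,i}w_{s,i}d_{s,i}\ge\min f'.
\]
Put $v=F_{s,a}(1-F_{s,a})$. The covariance of $\ind\{R\le r\}$ and $\ind\{R\le r'\}$ is at least $v(r)v(r')$, and $v\ge p_{s,a}^2/(4L)$ by \eqref{eq:sqrt}. In both versions $\sigma_m^2\ge\sum_{s,a}\var(\EB[\psi_{s,a}\mid R])$. Two applications of the Cauchy--Schwarz inequality give
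\[
\sigma_m\gtrsim\sum_{s,a}\int p_{s,a}^2\,\rd\mu_{s,a}\ge\frac{(\min f')^2}{|\bw|_1}\gtrsim1.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comb}}

\begin{proof}
Take states $0$ and $1$, one action, $\gamma=1/2$ and $s_0=0$. Both states move to state $1$, so the two versions of the estimator coincide. State $1$ has reward density $6r(1-r)$. We will construct the density $p_0$ of state $0$.

The points $y_j=\theta_m(1,j)/2$ and their uniform law $\nu_m$ do not depend on $p_0$. Since $g_1\le3/2$, consecutive points are at least $1/(3m)$ apart. For $k\ge2$ put $r_k=4^{-k}$. In this proof, $c_k$ and $C_k$ denote positive constants that depend only on $k$, and $m$ is taken large in terms of $k$. Lemma~\ref{lem:basic}, applied to the one-state MDP $\{1\}$, gives
\[
\nu_m([0,r_k/16])\ge c_k,\qquad\nu_m([r_k/4,r_k/2])\ge c_k.
\]

\medskip\noindent\emph{Step 1: one scale.}
For $0<\delta\le1/(7m)$, define
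\[
\phi_k(r)=\int_{-\infty}^r\ \sum_{j:\,y_j\le r_k/2}\ind\{|u-(r_k-y_j)|\le\delta\}\,\rd u.
\]
The intervals in the sum are disjoint and lie in $[7r_k/16,17r_k/16]$. We have $\phi_k\le2m\delta$ everywhere, and $\phi_k\ge c_km\delta$ on $[7r_k/8,\infty)$. Hence the quantity
\[
\int\!\!\int_{-\infty}^{r_k-y}\phi_k(r)\,\rd r\,\nu_m(\rd y)
\]
lies between $c_km\delta$ and $2m\delta$. It is continuous in $\delta$, so we can choose $\delta$ to make it equal to $\tau_1=1/(2m)$. Then $m^{-2}/4\le\delta\le C_km^{-2}$ and $\|\phi_k\|_\infty\le C_k/m$.

\medskip\noindent\emph{Step 2: the density.}
Put $m_1=1$ and choose $m_2<m_3<\cdots$ successively, using $m=m_k$ in the definition of $\phi_k$. We require $\|\phi_k\|_\infty\le2^{-k}m_{k-1}^{-4}$. Below we impose further lower bounds on $m_k$, which depend only on $k$ and the sequence $(a_n)$.

Let $p_0=\sum_{k\ge2}\phi_k$ on $[0,1/3]$. This function is positive on $(0,1/3]$, nondecreasing and at most $1$. It is $1$-Lipschitz, because the derivatives of the $\phi_k$ have disjoint supports. Extend it continuously so that it is linear on $[1/3,2/3]$ and on $[2/3,1]$, with $p_0(1)=0$. Choose $p_0(2/3)$ to make the total mass one, which forces $p_0(2/3)\in[3/2,3]$. Assumption~\ref{as:lip} holds with $\kappa=1/3$ and $L=9$, and (R) holds with $A=3/2$.

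\medskip\noindent\emph{Step 3: curvature at the lowest quantile.}
Fix $k$, let $m=m_k$, and put $I=[r_k-\delta,r_k+\delta]$. On $[0,r_k+\delta]$ we have $\phi_k\le p_0\le\phi_k+m^{-4}$. It follows that
\[
\tau_1\le G_0(r_k)\le\tau_1+m^{-4},\qquad c_k/m\le g_0\le C_k/m\ \text{ on }I.
\]
Thus $|\theta_m(0,1)-r_k|\le C_km^{-3}\le\delta/2$, and $(\bw_m)_{0,1}\ge1/(md_{0,1})\ge c_k$.

For almost every $x\in I$ we have $p_0'(x-y_j)=1$ whenever $y_j\le r_k/2$, and $p_0'(x-y_j)\ge0$ for all other $j$. So $g_0'\ge c_k$ almost everywhere on $I$. Let $\mathcal O_k=\{\widehat\theta(0,1)\notin I\}$. Since $G_0$ is convex on $[0,\kappa]$,
\begin{equation}\label{eq:bias}
(\bw_m)_{0,1}B_{0,1}\ge c_k\delta^2\ge c_km^{-4}\qquad\text{on }\mathcal O_k\cap\{\widehat\theta(0,1)\le\kappa\}.
\end{equation}

\medskip\noindent\emph{Step 4: the probability of $\mathcal O_k$.}
Let $n=n_k=\lfloor\lambda_km^5\rfloor$, with $\lambda_k>0$ to be chosen. Condition on the data at state $1$. They determine the uniform law $\widehat\nu$ on the points $\widehat\theta(1,j)/2$. Apply Proposition~\ref{prop:core}(a) and Lemma~\ref{lem:basic}(b) to the MDP $\{1\}$. They show that $\widehat\nu([0,r_k/16])\ge c_k$ with probability tending to one as $m\to\infty$, and we work on this event.

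Let $R_1,\dots,R_n$ be the rewards sampled at state $0$. Then $\widehat\theta(0,1)$ is the $\tau_1$-quantile of
\[
\widetilde G(x)=\frac1n\sum_{l=1}^n\widehat\nu\big((-\infty,x-R_l]\big).
\]
At $x=r_k$ each summand lies in $[0,1]$, and it vanishes with probability at least $2/3$. It is at least $c_k$ when $R_l\in[7r_k/8,15r_k/16]$, which has probability at least $c_k/m$. Its variance is therefore at least $c_k/m$. By Lemma~\ref{lem:classical}, for every $h>0$,
\[
\PB\big(|\widetilde G(r_k)-\tau_1|\le h\big)\le C_k\big(h\sqrt{mn}+\sqrt{m/n}\big).
\]

If $\widehat\theta(0,1)\in I$, then $|\widetilde G(r_k)-\tau_1|\le\widetilde G(r_k+\delta)-\widetilde G(r_k-2\delta)$. The right side has mean at most $3\delta\,p_0(r_k+\delta)\le C_km^{-3}$. Take $h=\lambda_k^{-1/4}m^{-3}$ and use Markov's inequality. After removing the conditioning, we get
\[
\PB(\mathcal O_k^c)\le C_k\lambda_k^{1/4}+o(1)\qquad\text{as }m\to\infty,
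\]
where the $o(1)$ term does not depend on the other scales. Choose $\lambda_k$ small, and then $m_k$ large, so that this is at most $1/10$.

With this choice of $n$, multiplying \eqref{eq:bias} by $\sqrt n$ gives a lower bound $c_kn^{-3/10}$. Finally, take $m_k$ so large that $ka_{n_k}\le c_k$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Empirical process bounds]\label{lem:KMT}
Let $\xi(u)+u$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$.
\begin{itemize}
\item[(a)] For all $z>0$, $\PB(\|\xi\|_\infty>z)\le2e^{-2nz^2}$.
\item[(b)] There are absolute constants $c,C$ such that, for each $n$, the sample can be constructed together with a Brownian bridge $\mathsf B$ satisfying, for all $z>0$,
\[
\PB\big(n\|\xi-n^{-1/2}\mathsf B\|_\infty>C\log n+z\big)\le Ce^{-cz}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is proved in \cite{M90}. Part (b) is due to \cite{KMT75}; see also \cite{BM89}.
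\end{proof}

\begin{lemma}[Markov's inequality for polynomials]\label{lem:markov}
If a real polynomial of degree at most $k$ is bounded in absolute value by $M$ on an interval of length $h$, then its derivative is bounded there by $2k^2M/h$.
\end{lemma}
\begin{proof}
See \cite[Section 5.1]{BE95}.
\end{proof}

\begin{lemma}\label{lem:classical}
Let $\bar X$ be the mean of $n$ independent copies of a variable $X\in[0,1]$ with variance $v>0$. There is an absolute constant $C$ such that, for all $z\in\RB$ and $h>0$,
\[
\PB(|\bar X-z|\le h)\le C\big(h\sqrt{n/v}+1/\sqrt{nv}\big).
\]
\end{lemma}
\begin{proof}
This follows from the classical Berry--Esseen theorem, since $\EB|X-\EB X|^3\le v$.
\end{proof}

\end{document}
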